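# Scarf's Rule with a Lead Time: The Exact Price of Committing Early When Serial Dependence Is Unknown

Claude

*Autonomous unpublished manuscript*

We study a backlogging inventory system in which each order is committed $L$ periods before its delivery. Every period's demand has mean $\mu$ and variance $\sigma^2$, and nothing else is known about the demand distribution or its serial dependence. When negative orders and demands are allowed, we prove that the minimax long-run average holding and backlogging cost is exactly $\sigma\sqrt{hb\,g}$. Here $h$ and $b$ are the unit holding and backlogging costs, and $g$ equals $\frac38(L+1)(L+2)$ plus $\frac14$ or $\frac16$, depending on $L$ modulo 4. For $L=0$ this is Scarf's formula. We construct a worst-case demand process and an optimal policy, which solves one polynomially-sized convex quadratic program per period. For every $L\ge1$, all affine decision rules are strictly suboptimal. The best base-stock policy is costlier than the optimum by a factor that tends to $\sqrt{8/3}$. The formula remains exact for non-negative orders and demands if $\mu/\sigma$ exceeds an explicit threshold, which grows linearly in $L$.

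*Keywords*: Inventory management; distributionally robust optimization; advance purchase; lead time; decision rules.

## 1. Introduction

Suppliers offer discounts to buyers who order early, and a buyer who is offered one needs to know what the loss of flexibility costs. Xue et al. (2023) study this question for a manager who knows only the mean and the variance of each period's demand. They fix all orders at time zero, reformulate the problem as an exponentially-sized conic program, and develop tractable approximations. They then compare the resulting contract numerically with a policy that orders without notice.

Between these extremes lies the rolling contract, under which each delivery is fixed $L$ periods ahead. This is also the standard model with lead time $L$. For independent demands with a known distribution, it reduces to a newsvendor problem for the total demand over $L+1$ periods (Karlin and Scarf 1958). The same reduction suggests applying the rule of Scarf (1958) to this total. Its standard deviation can be as large as $(L+1)\sigma$, which leads to a cost of $(L+1)\sigma\sqrt{hb}$ per period.

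That reasoning is incomplete. To make the total so variable, nature must correlate the demands, and correlated demands can be forecast. Nature thus faces a trade-off between persistence and surprise, and the manager faces a control problem whose state is the entire order pipeline. We solve this game for every $L$.

Our contributions are listed below. They assume time-invariant linear costs and a common mean and variance. Orders and demands may be negative unless we say otherwise.

- **The minimax cost.** We determine the optimal long-run cost in closed form (Theorem 1). It grows like $\sqrt{3/8}\,L\,\sigma\sqrt{hb}$. Over a finite horizon, our upper and lower bounds differ by the cost of $L$ periods.
- **Optimal strategies for both players.** The worst-case demand is driven by two-point shocks that arrive every $\lceil 3(L+1)/4\rceil$ periods (Theorem 2). An optimal order is computed from an explicit convex quadratic program, and its guarantee holds on every demand path (Theorem 3).
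- **Other ambiguity sets.** The long-run formula holds for non-negative demands and orders when $\mu/\sigma$ is above an explicit threshold (Theorem 4). For uncorrelated demands, the exact cost is $\sigma\sqrt{hb(L+1)}$ (Theorem 5).
- **Simpler policies and contracts.** No affine decision rule is optimal when $L\ge1$ (Theorem 6). A rolling contract is 21% cheaper than a renewed all-at-once contract with the same average notice when $L=1$, and the saving tends to 39% as $L$ grows (Section 6).

### 1.1. Literature review

Scarf (1958) solved the single-period mean-variance problem; see also Gallego and Moon (1993). Its multi-period extensions usually restrict the serial dependence. Jagannathan (1978) and Xin and Goldberg (2021) consider independent demands with immediate delivery. A recent paper on dual sourcing (*Dual Sourcing Made Easy*) treats lead times under independence. Xin and Goldberg (2022) and Leng et al. (2026) assume martingale demand. Moon and Gallego (1994) apply Scarf's bound to a lead-time demand whose mean and variance are given.

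Adaptive robust inventory models with dependent demands are commonly approximated by decision rules (Ben-Tal et al. 2005, See and Sim 2010, Bertsimas et al. 2019) or by cycle-based policies (Chen et al. 2022). Bertsimas et al. (2010) prove that affine rules are optimal for scalar systems with interval uncertainty. To our knowledge, the minimax cost of the mean-variance backlogging model with arbitrary dependence has not been determined for any positive lead time.

The closest mathematical precedent is the prediction game of Grenander (1957). There, a linear functional of a stationary process with known variance is forecast under squared loss, and the value is an eigenvalue. Applied to our problem, that approach gives an affine policy and an upper bound that is not tight (Remark 2).

We borrow several general ideas. Cost slopes serve as nature's variables, as in Xue et al. (2023). Adversaries that act in blocks appear in prediction with delayed feedback (Weinberger and Ordentlich 2002). Proving a pathwise guarantee with a potential function is standard in control and online learning (Willems 1972, Rakhlin et al. 2012). Our main technical contribution is a potential that matches the lower bound exactly, which rests on the matrix in Proposition 1.

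Section 2 presents the model and the lower bound, and Section 3 the optimal policy. Section 4 treats other ambiguity sets. Sections 5 and 6 compare policies and contracts, and Section 7 concludes. Three proofs are deferred to the appendices.

**Notation:** Vectors and matrices are in boldface, and $\mathbf 1$ is the vector of ones. We write $u^+=\max\{u,0\}$, and $\mathbf A\succeq\mathbf K$ means that $\mathbf A-\mathbf K$ is positive semidefinite. Throughout, $L\ge0$ is an integer and $n=L+1$.

## 2. Mean-variance inventory model with rolling commitments

In period $t$, an order $x_t\in\mathbb R$ is delivered and a demand $\xi_t\in\mathbb R$ occurs. Negative values represent returns. The inventory level follows $y_t=y_{t-1}+x_t-\xi_t$ with $y_0=0$. Given $h,b>0$, the cost in period $t$ is $\ell(y_t)$, where

$$\ell(y)=\max\{hy,-by\}=\max_{e\in[-b,h]}ey .$$

The order $x_t$ is committed at the start of period $t-L$. A *policy* $\pi$ therefore specifies each $x_t$ as a Borel function of $\xi_1,\dots,\xi_{t-n}$, and $x_1,\dots,x_n$ are constants. For $\mu\in\mathbb R$ and $\sigma>0$, we use the ambiguity set of Xue et al. (2023),

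$$\mathcal P=\left\{\mathbb P:\ \mathbb E_{\mathbb P}[\xi_t]=\mu,\ \ \mathbb E_{\mathbb P}[(\xi_t-\mu)^2]=\sigma^2\ \ \forall t\right\}.$$

The finite-horizon and long-run worst-case costs are

$$V_T(\pi)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\left[\sum_{t=1}^T\ell(y_t)\right],\qquad J(\pi)=\limsup_{T\to\infty}\frac{V_T(\pi)}T .$$

A unit purchasing cost $c$ adds the constant $c\mu$ per period if the final inventory is settled at price $c$. We adopt this convention and omit the constant. Apart from adaptivity, this settlement and the possibility of negative orders are the differences from the model of Xue et al. (2023). Non-negative orders are treated in Section 4.1.

We write $d_t=\xi_t-\mu$. Scarf's bound can be stated as

$$\ell\big(\vartheta(b-h)-Z\big)\le \frac{Z^2}{4\vartheta}+\vartheta hb\qquad\forall Z\in\mathbb R,\ \vartheta>0. \tag{1}$$

It holds because $(b-h)e=hb-e^2$ for $e\in\{h,-b\}$. If $\mathbb E[Z^2]\le s^2$, then the choice $\vartheta=s/(2\sqrt{hb})$ gives an expected cost of at most $s\sqrt{hb}$.

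Let $B=\lceil 3n/4\rceil$, and define

$$g=g_n=\frac1B\sum_{j=1}^n\min\{j,B\}^2=\frac38\,n(n+1)+\begin{cases}1/4&\text{if } n\equiv1,2\pmod 4,\\ 1/6&\text{if } n\equiv0,3\pmod 4.\end{cases} \tag{2}$$

The last equality follows by substituting $n=4m+r$ and $B=3m+r$ with $r\in\{0,1,2,3\}$.

**Theorem 1 (Minimax cost).** *For all $L\ge0$ and $T\ge1$,*

$$(T-L)\,\sigma\sqrt{hb\,g}\ \le\ \inf_\pi V_T(\pi)\ \le\ T\,\sigma\sqrt{hb\,g}.$$

*Moreover, $\min_\pi J(\pi)=\sigma\sqrt{hb\,g}$.*

We prove the lower bound next and the upper bound in Section 3.

### 2.1. Worst-case demand distribution

Under any policy and for $t\ge n$, we can write

$$y_t=Y_t-\sum_{s=t-L}^t d_s, \tag{3}$$

where $Y_t=\sum_{s\le t}x_s-\sum_{s\le t-n}\xi_s-n\mu$ depends only on $\xi_1,\dots,\xi_{t-n}$. The quantity $Y_t$ is the safety stock planned for period $t$.

**Lemma 1.** *Let $(d_t,e_t)_{t\in\mathbb Z}$ be stationary with $\mathbb E[d_t]=0$, $\mathbb E[d_t^2]=\sigma^2$ and $e_t\in[-b,h]$. Fix a policy and $t\ge n$. Suppose that $\mathbb E[e_tY_t]=0$ whenever $Y_t$ is integrable. Then*

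$$\mathbb E[\ell(y_t)]\ \ge\ -\mathbb E\big[d_0\,(e_0+\dots+e_L)\big].$$

*Proof.* If $Y_t$ is not integrable, the left-hand side is infinite. Otherwise, multiply (3) by $e_t$ and use $\ell(y_t)\ge e_ty_t$. By stationarity, $\mathbb E[e_td_{t-j}]=\mathbb E[e_jd_0]$, and the claim follows. □

Let $(W_k)_{k\in\mathbb Z}$ be independent, each equal to $h$ with probability $b/(h+b)$ and to $-b$ otherwise. They have mean zero and variance $hb$. Let $U$ be uniform on $\{1,\dots,B\}$ and independent of them.

Block $k$ consists of the $B$ consecutive periods that end at $U+kB$. We set $e_t=W_k$ on block $k$, and we call $(e_t)$ the *block sequence of length $B$*. Define

$$\eta_t=\sum_{k:\ t\le U+kB\le t+L}W_k\,\min\{U+kB-t+1,\ B\},\qquad \xi_t=\mu-\frac{\sigma}{\sqrt{hb\,g}}\,\eta_t. \tag{4}$$

Thus the shock $W_k$ first affects demand just after the last delivery of block $k$ has been committed.

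**Theorem 2 (Worst-case demand).** *The process (4) is stationary, takes finitely many values, and has its law in $\mathcal P$. Demands more than $L$ periods apart are uncorrelated. Under this process, every policy satisfies $\mathbb E[\ell(y_t)]\ge\sigma\sqrt{hb\,g}$ for all $t\ge n$.*

*Proof.* The pair $(\eta_t,e_t)$ is stationary because $U$ is uniform, and $\eta_t$ is centered and finitely valued. Each integer ends a block with probability $1/B$. Hence (2) gives $\mathbb E[\eta_t^2]=hb\,g$, and the law belongs to $\mathcal P$. If $|t-s|>L$, then $\eta_t$ and $\eta_s$ involve different blocks and are uncorrelated.

Given $U$, the demands $\xi_1,\dots,\xi_{t-n}$ involve only blocks that end before period $t$. They are therefore conditionally independent of $e_t$, so $\mathbb E[e_tY_t]=0$ whenever $Y_t$ is integrable.

Finally, $e_0+\dots+e_L$ equals $\eta_0$ plus a contribution from a block that ends after period $L$. That contribution is orthogonal to $\eta_0$. Lemma 1 now yields

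$$\mathbb E[\ell(y_t)]\ge\frac{\sigma}{\sqrt{hb\,g}}\,\mathbb E[\eta_0^2]=\sigma\sqrt{hb\,g}.\qquad\square$$

Theorem 2 applies even to a manager who knows the demand process. By conditioning, it also applies to policies that use independent randomization.

## 3. Efficiently computable optimal policy

### 3.1. A concave potential

Let $\mathbf K\in\mathbb R^{n\times n}$ have entries $K_{ij}=n+1-\max\{i,j\}$, so that

$$\boldsymbol e^\top\mathbf K\boldsymbol e=\sum_{k=1}^n(e_1+\dots+e_k)^2 .$$

The following proposition is the core of the paper. Appendix A gives the matrix explicitly and verifies its properties.

**Proposition 1.** *There is a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ with non-negative entries such that:*

1. *$\mathbf A\succeq\mathbf K$;*
2. *$A_{11}=g$, and $A_{1j}\le K_{1j}$ for all $j\ge2$;*
3. *with the convention $A_{i0}=0$,*

$$A_{i+1,i+1}+2\sum_{j=1}^{i}\big(A_{i+1,j}-A_{i,j-1}\big)^+\le A_{ii}\qquad\forall i=1,\dots,n-1. \tag{5}$$

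For $u,v\in[-b,h]$, let

$$\kappa(u,v)=\big(h-\max\{u,v\}\big)\big(b+\min\{u,v\}\big).$$

This is the largest covariance of two $\{h,-b\}$-valued random variables with means $u$ and $v$. Clearly $0\le\kappa(u,v)\le\kappa(u,u)$. On the box $\mathcal E=[-b,h]^n$, define

$$H(\boldsymbol e)=\boldsymbol e^\top\mathbf K\boldsymbol e+\sum_{i,j=1}^nA_{ij}\,\kappa(e_i,e_j).$$

Since $\kappa(u,v)=hb-uv+\frac{h-b}2(u+v)-\frac{h+b}2|u-v|$, we also have

$$H(\boldsymbol e)=H(\mathbf 0)+(h-b)\,\mathbf 1^\top\mathbf A\boldsymbol e-\boldsymbol e^\top(\mathbf A-\mathbf K)\boldsymbol e-(h+b)\sum_{i>j}A_{ij}|e_i-e_j|. \tag{6}$$

By Proposition 1, $H$ is concave. Let $S\boldsymbol e=(0,e_1,\dots,e_{n-1})^\top$ denote the shift of $\boldsymbol e$.

**Lemma 2.** *For all $\boldsymbol e\in\mathcal E$, we have $H(S\boldsymbol e)+(\mathbf 1^\top\boldsymbol e)^2\le H(\boldsymbol e)+hb\,g$.*

*Proof.* The quadratic parts satisfy

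$$(S\boldsymbol e)^\top\mathbf K(S\boldsymbol e)+(\mathbf 1^\top\boldsymbol e)^2=\boldsymbol e^\top\mathbf K\boldsymbol e .$$

Let $G(\boldsymbol e)=\sum_{i,j}A_{ij}\kappa(e_i,e_j)$ and $e_0=0$. As $\kappa(0,0)=hb$ and $A_{11}=g$,

$$G(S\boldsymbol e)=hb\,g+\sum_{i=1}^{n-1}\Big[A_{i+1,i+1}\,\kappa(e_i,e_i)+2\sum_{j=1}^{i}A_{i+1,j}\,\kappa(e_i,e_{j-1})\Big].$$

The bounds on $\kappa$ give

$$A_{i+1,j}\,\kappa(e_i,e_{j-1})\le A_{i,j-1}\,\kappa(e_i,e_{j-1})+\big(A_{i+1,j}-A_{i,j-1}\big)^+\kappa(e_i,e_i).$$

By (5), the $i$th bracket is thus at most $A_{ii}\kappa(e_i,e_i)+2\sum_{j=1}^{i-1}A_{ij}\kappa(e_i,e_j)$. These expressions are non-negative, and their sum over $i=1,\dots,n$ is $G(\boldsymbol e)$. Hence $G(S\boldsymbol e)\le hb\,g+G(\boldsymbol e)$. □

### 3.2. The ordering rule

At the start of period $t$, the orders up to $x_{t+L}$ are fixed. We describe them by the vector $\boldsymbol z^t\in\mathbb R^n$ with

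$$z^t_i=\sum_{s=1}^{t+n-i}(x_s-\mu)-\sum_{s=1}^{t-1}d_s .$$

This is the inventory at the end of period $t+n-i$ if all remaining demands equal $\mu$. The dynamics are

$$y_t=z^t_n-d_t,\qquad z^{t+1}_{i+1}=z^t_i-d_t\quad(i<n). \tag{7}$$

The manager can choose any $\boldsymbol z^1$ through $x_1,\dots,x_n$. After observing $\xi_t$, she can choose any $z_1^{t+1}$ by committing $x_{t+n}=\xi_t+z_1^{t+1}-z_1^t$.

Define

$$\theta=\frac{\sigma}{2\sqrt{hb\,g}},\qquad \Phi(\boldsymbol z)=\max_{\boldsymbol e\in\mathcal E}\big\{\boldsymbol e^\top\boldsymbol z+\theta H(\boldsymbol e)\big\}.$$

**Policy $\pi^\star$.** Start from $\boldsymbol z^1=\theta(b-h)\mathbf A\mathbf 1$. In each period $t\ge2$, choose $z_1^t$ to minimize $\Phi(\,\cdot\,,z_2^t,\dots,z_n^t)$.

To see that this is well defined, let

$$p(u)=\max\Big\{\sum_{i\ge2}e_iz_i+\theta H(\boldsymbol e):\ \boldsymbol e\in\mathcal E,\ e_1=u\Big\}.$$

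This function is concave on $[-b,h]$. We have $\Phi(\boldsymbol z)=\max_u\{uz_1+p(u)\}\ge p(0)$, with equality exactly when $-z_1$ is a supergradient of $p$ at the interior point $0$. The minimizers therefore form a non-empty compact interval, and

$$\min_{z_1}\Phi(\boldsymbol z)=\max\big\{\boldsymbol e^\top\boldsymbol z+\theta H(\boldsymbol e):\ \boldsymbol e\in\mathcal E,\ e_1=0\big\}. \tag{8}$$

Any Borel selection of a minimizer may be used, for example the smallest. By (6), the right-hand side of (8) is a convex quadratic program with $O(n^2)$ variables and constraints. The decision $z_1$ is a Lagrange multiplier of its constraint $e_1=0$.

**Theorem 3 (Pathwise guarantee).** *For every $T$ and every real demand sequence, the policy $\pi^\star$ satisfies*

$$\sum_{t=1}^T\ell(y_t)\ \le\ \frac1{4\theta}\sum_{t=1}^T(\xi_t-\mu)^2+\theta\,hb\,g\,T .$$

*Proof.* By (7) and (8), and then by Lemma 2,

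$$\begin{aligned}\ell(y_t)+\Phi(\boldsymbol z^{t+1})&=\max_{\boldsymbol e\in\mathcal E}\big\{\boldsymbol e^\top(\boldsymbol z^t-d_t\mathbf 1)+\theta H(S\boldsymbol e)\big\}\\ &\le\theta hb\,g+\max_{\boldsymbol e\in\mathcal E}\big\{\boldsymbol e^\top\boldsymbol z^t+\theta H(\boldsymbol e)-d_t\mathbf 1^\top\boldsymbol e-\theta(\mathbf 1^\top\boldsymbol e)^2\big\}.\end{aligned}$$

Completing the square and using $\mathbf 1^\top\boldsymbol e\le nh$, we obtain

$$\ell(y_t)+\Phi(\boldsymbol z^{t+1})-\Phi(\boldsymbol z^t)\ \le\ \theta hb\,g+\frac{d_t^2}{4\theta}-\frac{\big((-d_t-2\theta nh)^+\big)^2}{4\theta}. \tag{9}$$

Taking $\boldsymbol e=\mathbf 0$ shows that $\Phi\ge\theta H(\mathbf 0)$ everywhere. By (6), equality holds at $\boldsymbol z^1$. Dropping the last term of (9) and summing over $t$ proves the claim. □

*Proof of Theorem 1.* For every $\mathbb P\in\mathcal P$, Theorem 3 bounds the expected cost of $\pi^\star$ by

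$$T\Big(\frac{\sigma^2}{4\theta}+\theta hb\,g\Big)=T\sigma\sqrt{hb\,g}.$$

Theorem 2 gives the lower bound. The policy $\pi^\star$ does not depend on $T$, so it attains the long-run value. □

For $L=0$, the rule gives Scarf's safety stock $\frac\sigma2\big(\sqrt{b/h}-\sqrt{h/b}\big)$. For $L=1$, we have

$$\mathbf A=\begin{pmatrix}5/2&1/2\\1/2&3/2\end{pmatrix},\qquad \theta=\frac{\sigma}{\sqrt{10hb}},$$

and (8) is solved by

$$z_1=3\theta(b-h)-\operatorname{clip}\big(z_2-2\theta(b-h)\big).$$

Here $\operatorname{clip}$ is the projection onto $[-\theta(h+3b)/2,\ \theta(3h+b)/2]$. The manager offsets a projected shortfall with an equal surplus in the following period, and vice versa, up to a cap.

**Remark 1.** Theorem 3 uses no probabilistic assumption. The upper bound in Theorem 1 thus needs only $\sum_{t\le T}\mathbb E[(\xi_t-\mu)^2]\le T\sigma^2$. Since only the deviations $d_t$ matter, $\mu$ may also be replaced by any deterministic sequence of forecasts. □

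## 4. Extensions to other ambiguity sets

### 4.1. Non-negative support

Let $\mathcal P^\dagger\subseteq\mathcal P$ contain the laws under which all demands are non-negative.

**Theorem 4.** *Replace $\mathcal P$ by $\mathcal P^\dagger$.*

1. *If $\mu\ge2\theta nh$, then Theorem 1 remains valid. This condition holds for every $L$ when $\mu/\sigma\ge\sqrt{8h/(3b)}$.*
2. *If*
$$\mu\ \ge\ \theta\big[nL(h+b)+(2n+1)h\big], \tag{10}$$
*then the minimum of $J$ over policies with non-negative orders is also $\sigma\sqrt{hb\,g}$.*

The proof, in Appendix B, skips negative orders and pays for the excess stock with the last term of (9). For $b=9h$, condition (10) requires approximately $\mu/\sigma\ge2.64$ when $L=1$ and $\mu/\sigma\ge5.17$ when $L=2$. The condition is only sufficient, and we do not determine the cost with non-negative orders when it fails.

### 4.2. Uncorrelated demands

Let $\mathcal P^\perp\subseteq\mathcal P$ contain the laws under which the demands are pairwise uncorrelated. We again allow negative orders and demands.

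**Theorem 5.** *With $\mathcal P^\perp$ in place of $\mathcal P$, we have $\min_\pi J(\pi)=\sigma\sqrt{hb\,n}$, and a constant safety stock is optimal.*

*Proof.* The sum in (3) has variance $n\sigma^2$, so (1) gives the upper bound with a constant $Y_t$.

For the lower bound, let $(e_t)$ be the block sequence of length $n$. Set $d_t=-\sigma\sqrt{n/(hb)}\,e_t$ in the first period of each block and $d_t=0$ otherwise. These deviations are centered and uncorrelated, and they have variance $\sigma^2$. The demands up to period $t-n$ involve only blocks that end before $t$, so Lemma 1 applies. Period $0$ starts a block with probability $1/n$, and the resulting bound is

$$\frac1n\,\sigma\sqrt{\frac n{hb}}\cdot n\,hb=\sigma\sqrt{hb\,n}.\qquad\square$$

Ruling out all correlation thus changes linear growth in $L$ to square-root growth. By Theorem 2, ruling out correlation only at lags greater than $L$ does not lower the minimax long-run cost.

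## 5. Comparison with simpler policies

We return to the model of Section 2. A policy is *base-stock* if each $Y_t$ is deterministic. It is *affine* if each $x_t$ is an affine function of $\xi_1,\dots,\xi_{t-n}$, with coefficients that may depend on $t$.

**Proposition 2.** *The minimum of $J$ over base-stock policies is $n\sigma\sqrt{hb}$.*

*Proof.* The sum in (3) has second moment at most $n^2\sigma^2$, so (1) gives the upper bound. For the lower bound, apply Lemma 1 with $e_t=W_0$ and $d_t=-\sigma W_0/\sqrt{hb}$ for all $t$. □

The ratio of this cost to the optimum is $n/\sqrt{g_n}$, which tends to $\sqrt{8/3}\approx1.63$. Affine rules can forecast, and they do much better. They still cannot close the gap.

**Theorem 6 (Affine rules are suboptimal).** *For every $L\ge1$, there is a $\delta>0$ such that all affine policies $\pi$ and all $T\ge n$ satisfy*

$$V_T(\pi)\ge(1+\delta)(T-L)\,\sigma\sqrt{hb\,g}.$$

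The proof is in Appendix C.

**Remark 2.** The gap in Theorem 6 is modest, as an argument in the spirit of Grenander (1957) shows. The $n\times n$ lower-triangular matrix of ones has spectral norm

$$\lambda_n=\Big(2\sin\frac{\pi}{4n+2}\Big)^{-1}.$$

By the theorem of Carathéodory and Fejér (1911), there is a power series $\sum_{j\ge0}k_j\zeta^j$ with $k_0=\dots=k_L=1$ whose modulus on the unit disc is at most $\lambda_n$. Taking real parts of the coefficients preserves these properties.

Because $k_0=\dots=k_L=1$, an affine policy can implement $y_t=\vartheta(b-h)-\sum_{j<t}k_jd_{t-j}$. Parseval's identity and (1) then give $J\le\lambda_n\sigma\sqrt{hb}$ for $\vartheta=\lambda_n\sigma/(2\sqrt{hb})$. The ratio $\lambda_n/\sqrt{g_n}$ tends to $\frac2\pi\sqrt{8/3}\approx1.04$. □

Table 1 evaluates the formulas.

| $L$ | 0 | 1 | 2 | 3 | 5 | 11 |
|---|---|---|---|---|---|---|
| Best base-stock policy | 1 | 2 | 3 | 4 | 6 | 12 |
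| Bound for the affine rule of Remark 2 | 1 | 1.618 | 2.247 | 2.879 | 4.148 | 7.963 |
| **Optimal policy** | **1** | **1.581** | **2.160** | **2.769** | **4.000** | **7.659** |
| Optimal policy, uncorrelated demands | 1 | 1.414 | 1.732 | 2.000 | 2.449 | 3.464 |

**Table 1.** Worst-case long-run cost in units of $\sigma\sqrt{hb}$.

## 6. When does early commitment pay?

Suppose that $\mu>0$ and that a supplier offers a discount per unit in exchange for $L$ periods of notice. By Theorem 1, accepting lowers the manager's minimax long-run cost exactly when the discount exceeds

$$\frac\sigma\mu\sqrt{hb}\,\big(\sqrt{g_{L+1}}-1\big).$$

The supplier could instead propose a contract of the type studied by Xue et al. (2023), renewed every $N$ periods. All $N$ deliveries of a cycle are then fixed at its start, and the average notice is $(N-1)/2$.

**Proposition 3.** *With negative orders and demands allowed, the minimax long-run cost of the renewed contract is $\frac{N+1}2\sigma\sqrt{hb}$.*

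*Proof.* In the $j$th period of a cycle, the inventory equals a quantity chosen at the start of the cycle, minus a sum of $j$ deviations. By (1), the manager can hold the expected cost of that period to $j\sigma\sqrt{hb}$.

Conversely, let $d_t=-\sigma W_k/\sqrt{hb}$ throughout cycle $k$. The chosen quantity is independent of $W_k$, so the inequality $\ell(y_t)\ge W_ky_t$ gives an expected cost of at least $j\sigma\sqrt{hb}$. Averaging over $j=1,\dots,N$ proves the claim. □

**Managerial insight:** A renewed contract with $N=2L+1$ gives the same average notice as a rolling contract with notice $L$. It costs $(L+1)\sigma\sqrt{hb}$, the same as the rolling contract under the best base-stock policy. Under $\pi^\star$, the rolling contract is cheaper by 21% for $L=1$, by 31% for $L=3$, and by 39% in the limit.

## 7. Conclusions

We have extended Scarf's mean-variance formula to every lead time under arbitrary serial dependence. Nature's optimal strategy renews its shocks after about three quarters of the $L+1$ periods of exposure. The manager's optimal response is nonlinear for $L\ge1$, but it requires only a quadratic program. The exact finite-horizon value, time-varying costs and variances, and non-negative orders outside condition (10) remain open.

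# Appendix

## A. Proof of Proposition 1

Write $n=4m+r$ with $r\in\{0,1,2,3\}$, so that $B=n-m=3m+r$. Let $\alpha_i=(2i-1)/6$. From (2),

$$g=(m+1)B+(B-1)\alpha_B,\qquad \alpha_B=m+\frac{2r-1}6. \tag{11}$$

**Construction.** We specify the lower triangle of $\mathbf A$. For the rows $i\le B$, set

$$A_{ij}=\alpha_i\quad(j<i),\qquad A_{ii}=g-2(i-1)\alpha_i .$$

If $m=0$, this defines the whole matrix. If $m\ge1$, let $M=2m+1\le B$ and

$$\gamma_p=\frac{M(m+1-p)}{M-p}=M\Big(1-\frac m{M-p}\Big),\qquad p=1,\dots,m.$$

These numbers decrease in $p$, with $\gamma_p\ge m+1-p$ and $\gamma_1=M/2$. For the rows $B+p$, $p=1,\dots,m$, set

$$A_{B+p,\,j}=\begin{cases}0&\text{if } j\le p,\\ \gamma_p&\text{if } p<j\le M,\\ m+1-p&\text{if } M<j\le B,\\[2pt] m+1-p+\dfrac{2q\,\gamma_p\gamma_q}{3\gamma_1^2}&\text{if } j=B+q,\ 1\le q\le p.\end{cases}$$

All off-diagonal entries are non-negative. The diagonal entries are positive by property 1, which we prove first.

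**Step 1: the leading block of $\mathbf A-\mathbf K$.** For $j<i\le B$, we have $(\mathbf A-\mathbf K)_{ij}=-w_i$, where

$$w_i=n+1-i-\alpha_i=n+\frac76-\frac{4i}3 .$$

The weights $w_i$ decrease in $i$, and $w_B=(7-2r)/6>0$.

Consider the leading $B\times B$ blocks of $\mathbf A$ and $\mathbf K$. By (11), the last row of each sums to $(m+1)B$. In $\mathbf K$, the sum of row $i$ exceeds that of row $i+1$ by $i$. In $\mathbf A$, the corresponding difference is $(i+1)\alpha_{i+1}-(i-1)\alpha_i=i$. The leading block of $\mathbf A-\mathbf K$ therefore has zero row sums, and its quadratic form is

$$\Lambda(\boldsymbol u)=\sum_{j<i\le B}w_i(u_i-u_j)^2\ge0 .$$

This proves property 1 when $m=0$. It also proves property 2 for all $m$, because $w_j>0$ for $j\le B$ and $A_{j1}=0$ for $j>B$.

**Step 2: property 1 for $m\ge1$.** Take a vector $(\boldsymbol u,\boldsymbol o)\in\mathbb R^B\times\mathbb R^m$. Let $\bar u$ be the average of $u_1,\dots,u_M$, and set

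$$v_j=u_j-\bar u\quad(j\le M),\qquad s_q=\sum_{p=q}^m\gamma_po_p\quad(q\le m).$$

We treat the three parts of the quadratic form of $\mathbf A-\mathbf K$ in turn.

For the leading block, $w_M\ge(8m-1)/6\ge3M/8$ because $m\ge1$. Hence

$$\Lambda(\boldsymbol u)\ge w_M\sum_{j<i\le M}(u_i-u_j)^2=Mw_M\sum_{j\le M}v_j^2\ge\frac32\gamma_1^2\sum_{q\le m}v_q^2 .$$

For the mixed block, note that $K_{B+p,j}=m+1-p$ for $j\le B$, and that $(m+1-p)M=\gamma_p(M-p)$. Thus

$$\sum_{j\le B}(\mathbf A-\mathbf K)_{B+p,j}\,u_j=\gamma_p\sum_{p<j\le M}u_j-\gamma_p(M-p)\bar u=-\gamma_p\sum_{j\le p}v_j .$$

The last step uses $\sum_{j\le M}v_j=0$. The mixed terms therefore contribute $-2\sum_{q\le m}v_qs_q$.

The trailing block has entries $\frac2{3\gamma_1^2}\min\{p,q\}\gamma_p\gamma_q$, so it contributes $\frac2{3\gamma_1^2}\sum_{q\le m}s_q^2$.

Altogether, the quadratic form is at least

$$\sum_{q=1}^m\Big(\frac32\gamma_1^2v_q^2-2v_qs_q+\frac2{3\gamma_1^2}s_q^2\Big)=\frac2{3\gamma_1^2}\sum_{q=1}^m\Big(\frac32\gamma_1^2v_q-s_q\Big)^2\ge0 .$$

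**Step 3: inequality (5) for $i<B$.** Here

$$2\sum_{j=1}^i(A_{i+1,j}-A_{i,j-1})^+=2\alpha_{i+1}+2(i-1)(\alpha_{i+1}-\alpha_i)=A_{ii}-A_{i+1,i+1},$$

so (5) holds with equality.

**Step 4: inequality (5) for $i=B$, when $m\ge1$.** Row $B+1$ consists of one zero, then $2m$ entries equal to $m+\frac12$, then $B-M$ entries equal to $m$, and finally the diagonal entry $m+\frac23$. By (11), inequality (5) reads

$$m+\frac23+4m\Big(\frac{2-r}3\Big)^++2(B-M)\Big(\frac{1-2r}6\Big)^+\ \le\ m+1+(B-1)\frac{7-2r}6 .$$

- For $r=0$, this is $4m+\frac13\le\frac92m-\frac16$, which holds because $m\ge1$.
- For $r=1$, this is $\frac73m+\frac23\le\frac72m+1$.
- For $r\in\{2,3\}$, the left-hand side is $m+\frac23$ and the right-hand side exceeds $m+1$.

**Step 5: inequality (5) for $i=B+p$ with $1\le p<m$.** It suffices to show that $A_{i+1,j}\le A_{i,j-1}$ for all $j\le i+1$.

- If $j\le p+1$, then $A_{i+1,j}=0$.
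- If $p+1<j\le M$, the claim is $\gamma_{p+1}\le\gamma_p$.
- If $M<j\le B$, then $A_{i+1,j}=m-p$, while $A_{i,j-1}\ge m+1-p$.
- If $j=B+1$, then $A_{i+1,j}\le m-p+\frac23$, while $A_{i,B}\ge m+1-p$.
- If $j=B+q$ with $2\le q\le p+1$, the monotonicity of $\gamma$ gives $q\gamma_{p+1}\gamma_q\le(q-1)\gamma_p\gamma_{q-1}+\gamma_1^2$. Hence $A_{i+1,j}-A_{i,j-1}\le-1+\frac23<0$.

This completes the proof. □

## B. Proof of Theorem 4

The process (4) can be written as $\xi_t=\mu-2\theta\eta_t$, and $\eta_t\le nh$. Its law therefore lies in $\mathcal P^\dagger$ when $\mu\ge2\theta nh$. As $\mathcal P^\dagger\subseteq\mathcal P$, both bounds of Theorem 1 persist. Since $g>3n^2/8$, we have $2\theta nh<\sigma\sqrt{8h/(3b)}$. This proves part 1 and the lower bound in part 2.

For the upper bound in part 2, we first bound the safety stock. Let $z_1$ minimize $\Phi(\cdot,z_2,\dots,z_n)$, and let $\boldsymbol e$ attain the maximum in (8). Then $\boldsymbol e$ also attains $\Phi(\boldsymbol z)$, so $-z_1/\theta$ lies between the one-sided derivatives of $H$ in its first coordinate at $\boldsymbol e$. As $e_1=0$, each of these derivatives has the form

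$$g(h-b)+2\sum_{j\ge2}\big[(K_{1j}-A_{1j})e_j+A_{1j}\epsilon_j\big],\qquad\epsilon_j\in\{h,-b\}.$$

By Proposition 1, the $j$th bracket lies in $[-bK_{1j},hK_{1j}]$. Also, $2\sum_{j\ge2}K_{1j}=nL$. Hence $z_1\in[\underline z,\overline z]$, where

$$\underline z=\theta g(b-h)-\theta nLh,\qquad \overline z=\theta g(b-h)+\theta nLb .$$

Let $R=\overline z-\underline z=\theta nL(h+b)$. Condition (10) says that $\mu\ge R+(2n+1)\theta h$. Together with $g\le n^2$, it implies $\overline z+n\mu\ge0$.

Consider an auxiliary policy that sets $x_1=\dots=x_L=0$ and chooses $z_1^t$ to minimize $\Phi$ in every period $t\ge1$. Inequality (9) holds for its states $\boldsymbol z^t$ and its inventory levels $y_t^\circ$. Its cumulative orders are $X_t^\circ=0$ for $t\le L$ and

$$X_t^\circ=z_1^{t-L}+n\mu+\sum_{s\le t-n}\xi_s\qquad(t\ge n).$$

The actual policy uses the cumulative orders $X_t=\max\{0,X_1^\circ,\dots,X_t^\circ\}$. These respect the notice period, and all resulting orders are non-negative.

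We have $X_t=X_t^\circ$ for $t\le L$, and $0\le X_n-X_n^\circ\le R$. For $t>n$ and non-negative demands,

$$X_{t-1}\le\overline z+n\mu+\sum_{s<t-n}\xi_s,\qquad X_t^\circ\ge\underline z+n\mu+\sum_{s\le t-n}\xi_s .$$

Thus $0\le X_t-X_t^\circ\le(R-\xi_{t-n})^+$, and consequently

$$\ell(y_t)\le\ell(y_t^\circ)+h(R-\xi_{t-n})^+ .$$

Suppose that $u=R-\xi_s>0$ in some period $s$. Condition (10) gives $-d_s-2\theta nh\ge u+\theta h$, and $(u+\theta h)^2/(4\theta)\ge hu$. The last term of (9) in period $s$ therefore covers the extra cost in period $s+n$. Summing (9) yields

$$\sum_{t=1}^T\ell(y_t)\le\Phi(\boldsymbol z^1)-\theta H(\mathbf 0)+hR+\frac1{4\theta}\sum_{t=1}^Td_t^2+\theta hb\,g\,T .$$

The first three terms are constants. Taking expectations, dividing by $T$ and letting $T\to\infty$ completes the proof. □

## C. Proof of Theorem 6

Since $L\ge1$, we have $B\ge2$. For $\varepsilon\in(0,1)$, let $(e_t)$ be the block sequence of length $B$ with probability $1-\varepsilon$, and the block sequence of length 1 with probability $\varepsilon$. This mixture is stationary and centered.

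Let $(f_j)$ be any finitely supported real sequence with $f_j=0$ for $j\le0$ and $f_1=\dots=f_n=1$. Set $\omega_j=f_{j-B+1}+\dots+f_j$ and $\Omega=\sum_{j>n}\omega_j^2$. As $\omega_j=\min\{j,B\}$ for $1\le j\le n$,

$$\frac1{hb}\,\mathbb E\Big[\Big(\sum_jf_je_j\Big)^2\Big]=(1-\varepsilon)\Big(g+\frac\Omega B\Big)+\varepsilon\sum_jf_j^2. \tag{12}$$

The identity $f_j-f_{j-B}=\omega_j-\omega_{j-1}$, together with $\omega_n=B$ and $f_{n+1-B}=1$, gives

$$f_{n+1+iB}=1-B+\omega_{n+1}+\sum_{l=1}^i\big(\omega_{n+1+lB}-\omega_{n+lB}\big)\qquad(i\ge0).$$

The $2i+1$ indices of $\omega$ here are distinct and exceed $n$. By the Cauchy–Schwarz inequality,

$$|f_{n+1+iB}|\ge1-\sqrt{(2i+1)\Omega}.$$

Fix an integer $N>4g$. If $\Omega\le1/(8N)$, then $|f_{n+1+iB}|\ge\frac12$ for $0\le i<N$, so $\sum_jf_j^2\ge N/4$. Whether or not this bound on $\Omega$ holds, (12) is therefore at least

$$g'=\min\Big\{(1-\varepsilon)\Big(g+\frac1{8NB}\Big),\ (1-\varepsilon)g+\varepsilon\frac N4\Big\}.$$

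We fix $\varepsilon>0$ small enough that $g'>g$.

Let $\nu_t$ be $e_t+\dots+e_{t+L}$ minus its orthogonal projection, in mean square, onto the closed linear span of $\{e_\tau:\tau\ge t+n\}$. The pair $(\nu_t,e_t)$ is stationary and centered, and the preceding bound gives $\mathbb E[\nu_t^2]\ge hb\,g'$. Set

$$d_t=-\frac{\sigma\nu_t}{\sqrt{\mathbb E[\nu_t^2]}} .$$

The law of $\xi_t=\mu+d_t$ belongs to $\mathcal P$, and $\mathbb E[e_td_s]=0$ for all $s\le t-n$. Under an affine policy, $Y_t$ is an affine function of these $d_s$, so $\mathbb E[e_tY_t]=0$. Lemma 1 then gives

$$\mathbb E[\ell(y_t)]\ge\sigma\sqrt{\mathbb E[\nu_0^2]}\ge\sigma\sqrt{hb\,g'}\qquad\forall t\ge n .$$

The theorem follows with $\delta=\sqrt{g'/g}-1$. □
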